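\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\mathrm O(m)}
\newcommand{\tO}{\tilde O}
\newcommand{\sk}{\operatorname{skew}}
\newcommand{\pol}{\operatorname{pol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large \bf Representational Drift of Rotation-Invariant Subspace Learners with Finite Memory: A Lower Bound from Topology}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

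\begin{center} {\bf Abstract} \end{center}

A network that learns a principal subspace by matching similarities may use any basis of that subspace. If it keeps learning, sampling noise slowly turns this basis. Such representational drift has been estimated for several learning rules, leaving open whether a better rule could avoid it. Here we consider all rules that commute with rotations of the output and that, apart from the orientation of their basis, remember only the last $w$ inputs. We require them to be accurate and steady over one memory span, but not smooth or local. Inputs are Gaussian, of fixed dimension, with a covariance that has a spectral gap and ranges over a closed manifold. We prove that the best worst-case lifetime of the code is at least exponential in $w$ if the bundle of principal subspaces is flat, and of order $w^3$ if it is not. The reason is that every such rule defines a connection on this bundle whose Yang--Mills energy bounds the drift from below. For covariances with two eigenvalues, each of multiplicity at least two, we also find the asymptotically smallest average drift rate compatible with a given exponential forgetting time. The Hebbian/anti-Hebbian tracking network of Pehlevan, Hu and Chklovskii, started at its stationary state, attains this rate, including the constant, in the limit of slow learning.

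\section{Introduction}

The responses of neurons to a fixed stimulus change over days and weeks, even in a familiar environment \citep{ziv2013,schoonover2021}. This representational drift burdens any downstream circuit that reads the code. It is therefore natural to ask whether drift is a defect of particular plasticity rules or a cost of remaining plastic.

Linear subspace learning offers a precise version of the question. \citet{pehlevan2015} derived a network with local Hebbian and anti-Hebbian rules from the strain cost of multidimensional scaling,
\begin{align}\label{strain}
\min_Y\|X^\top X-Y^\top Y\|_F^2 ,
\end{align}
and obtained a subspace tracker by discounting old data. The cost does not change when the outputs are rotated, so the network has no preferred basis. The authors saw this invariance as a virtue. They also showed that, at the stationary state, one data presentation does not rotate the basis to first order, and suggested that this should stabilize the code.

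Later analyses of such networks addressed the stability of the subspace \citep{pehlevan2018,lipshutz2026} and the motion of the basis. \citet{qin2023} showed that synaptic noise makes the basis diffuse. Using diffusion approximations and simulations, \citet{pk2023} and \citet{pash2025} found that sampling noise alone causes drift at a rate cubic in the learning rate, for stochastic gradient descent, Oja's rule and similarity matching. However, each of these calculations treats one given rule. To our knowledge, no lower bound over learning rules is available, so one cannot tell whether the cubic law is necessary or whether any known rule is the best possible.

In this paper, we prove such a bound. We consider every learner that commutes with output rotations and retains, besides the orientation of its basis, only its last $w$ inputs. It must find the principal subspace of Gaussian inputs approximately, and hold its code approximately fixed for $w$ steps, for each covariance in a closed manifold $\E$ of covariances with a spectral gap. The principal subspaces form a vector bundle over $\E$. If this bundle is flat, the drift rate can be made exponentially small in $w$. Otherwise, the best worst-case rate is of order $w^{-3}$.

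The bundle is not flat when $\E$ consists of all covariances with $m\ge2$ signal eigenvalues equal to $\lambda$ and $n-m\ge2$ noise eigenvalues equal to $\mu<\lambda$. For this family we obtain a sharp constant. Suppose that the influence of old inputs on the turns of the code fades with time constant $\tau$ (Definition \ref{dforget}). Then, as $\tau\to\infty$ with sufficiently small errors, the drift rate averaged over $\E$ is at least
\begin{align*}
(1-o(1))\,\frac{(m-1)(n-m)}{8J^2\tau^3},\qquad J=\frac{(\lambda-\mu)^2}{\lambda\mu}.
\end{align*}
The Hebbian/anti-Hebbian network, started at its stationary state, achieves equality. Within this class, nonlocal rules therefore have no advantage at leading order.

Section 2 defines the learners and their drift rate. Section 3 bounds the drift by a curvature, and Section 4 proves the dichotomy. Section 5 computes the sharp constant and the drift of the network. Longer proofs are in the Appendix.

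\section{Invariant learners and their drift rate}

\subsection{The Hebbian/anti-Hebbian tracking network}

The network of \citet{pehlevan2015} responds to $x\in\mathbb R^n$ with $y=Fx\in\mathbb R^m$, $m<n$. The rows of $F=(I+M)^{-1}W$ are the neural filters, $W$ holds the feedforward weights, and $M$ holds the lateral weights and has zero diagonal. With a discount factor $\beta<1$, the updates are $D_i\leftarrow\beta^2D_i+y_i^2$, followed by
\begin{align*}
W_{ij}\leftarrow W_{ij}+\frac{y_i(x_j-W_{ij}y_i)}{D_i},\qquad
M_{ij}\leftarrow M_{ij}+\frac{y_i(y_j-M_{ij}y_i)}{D_i}\quad(j\ne i).
\end{align*}
Put $\eta=1-\beta^2$ and $B=\eta\diag(D_i)(I+M)$. With primes denoting updated values, these rules become
\begin{align}\label{net}
B'=(1-\eta)B+\eta yy^\top,\qquad F'=F+\eta B'^{-1}y\,(x-F^\top y)^\top .
\end{align}
They commute with the substitution $(F,B)\to(QF,QBQ^\top)$ for every $Q\in\Om$. We will see that, near a stable stationary state, they also forget everything except this orientation. We now keep only these two properties.

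\subsection{Preliminaries}

An \emph{environment} is a positive definite covariance $C$ whose eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ satisfy $\lambda_m>\lambda_{m+1}$. The inputs $x_t$ are independent with law $N(0,C)$, and angle brackets denote averages over them. The columns of the $n\times m$ matrix $V$ are an orthonormal basis of the principal subspace, and $P=VV^\top$. The \emph{window} at time $t$ is $z_t=(x_{t-w+1},\dots,x_t)$. We abbreviate $(z_0,x_1,z_1)$ to $(z,x,z')$.

\begin{defn}[Invariant learner]\label{dlearner}
An invariant learner with memory $w$ consists of two measurable maps that do not depend on $C$: an $m\times n$ matrix $\phi(z)$ with orthonormal rows, and a matrix $g(z,x)\in\Om$. Its filters are
\begin{align*}
F_t=Q_t\,\phi(z_t),\qquad Q_{t+1}=Q_t\,g(z_t,x_{t+1}),\qquad Q_0\in\Om .
\end{align*}
\end{defn}

This covers every measurable rule $F_{t+1}=U(F_t,z_t,x_{t+1})$ with orthonormal filters for which $U(QF,\cdot)=QU(F,\cdot)$ and the row space of $F_t$ is determined by $z_t$. Indeed, one may take for $\phi(z)$ any measurable basis of that row space. Such a rule may perform arbitrary computations on the window.

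\begin{defn}[Accuracy and drift rate]\label{dacc}
A learner is $\eps$-accurate at $C$ if
\begin{align*}
\av{\|F_0^\top F_0-P\|_F^2}\le\eps^2\quad\text{and}\quad\av{\|F_t-F_0\|_F^2}\le\eps^2\ \text{ for }1\le t\le w .
\end{align*}
Its autocorrelation and drift rate are
\begin{align*}
K(t)=V^\top\av{F_0^\top F_t}V,\qquad \Gamma(C)=-\lim_{t\to\infty}\frac1{mt}\ln|\det K(t)| .
\end{align*}
We call $1/\Gamma$ the lifetime of the code.
\end{defn}

The second accuracy condition excludes only learners whose code already moves within one memory span.

To show that $\Gamma$ exists, we introduce the operator
\begin{align*}
(\T f)(z)=\av{g(z,x)f(z')\mid z}
\end{align*}
on square integrable $\mathbb R^m$-valued functions of the window. It is a contraction, and we apply it to matrices column by column. With $G_t=Q_0^\top Q_t$ we have $(\T^tf)(z_0)=\av{G_tf(z_t)\mid z_0}$. For random matrices we write $(a|b)=\av{a^\top b}$ and $\|a\|^2=\tr(a|a)$, and $\|a\|_4$ for the $L^4$ norm of $\|a\|_F$. Thus $K(t)=(\phi V|\T^t\phi V)$. Up to and including Lemma \ref{ltest}, implied constants depend only on $n$.

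\begin{lem}\label{lslow}
There is $\eps_0=\eps_0(n)>0$ such that the following holds for every invariant learner that is $\eps$-accurate at $C$ with $\eps\le\eps_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The Riesz projection $\Pi$ of $\T^w$ for the disc of radius $1/2$ about $1$ has rank $m$ and norm $O(1)$. It commutes with $\T$, and $\|\T^w(1-\Pi)\|_{\rm op}=O(\eps)$.
\item The $m\times m$ matrix function $h=\Pi\phi V\,(\Pi\phi V|\Pi\phi V)^{-1/2}$ satisfies $(h|h)=I$ and $\T h=h\Lambda$ for a matrix $\Lambda$ with $\|\Lambda\|_{\rm op}\le1$. Moreover, $\|h-\phi V\|=O(\eps)$ and $\sup_z\|h(z)\|_{\rm op}\le1+O(\eps)$. For $t\le w$,
\begin{align*}
\Lambda^t=I+O(\eps),\qquad\|G_th(z_t)-h(z_0)\|=O(\eps).
\end{align*}
\item $K(t)=\Lambda^t+O(\eps)$ for all $t\ge0$, and $\Gamma=-m^{-1}\ln|\det\Lambda|$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{Aslow}. \end{proof}

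By (c), the smallest singular value of $K(t)$ is at most $e^{-\Gamma t}+O(\eps)$ at every time. So $\Gamma$ measures an actual loss of the code, not merely the decay of a small tail.

The matrix $Q_th(z_t)$ is the part of the present state that predicts the distant future of the code. A new input revises this prediction by $Q_t\omega$, where
\begin{align*}
\omega=g(z,x)h(z')-h(z)\Lambda,\qquad\av{\omega\mid z}=0 .
\end{align*}
We call $\Omega=h(z)^\top\omega$ the \emph{lasting turn}. It does not depend on which basis $\phi$ is used to describe the rule. Put $\sigma=\|\omega\|$. Expanding the product gives $(\omega|\omega)=I-\Lambda^\top\Lambda$. In terms of the singular values $s_i$ of $\Lambda$, we have $\sigma^2=\sum(1-s_i^2)$ and $2m\Gamma=-\sum\ln s_i^2$. Lemma \ref{lslow} therefore gives
\begin{align}\label{sig}
\sigma^2\le2m\Gamma\le(1+O(\eps))\sigma^2,\qquad w\sigma^2=O(\eps),\qquad\|\Omega\|\le(1+O(\eps))\sigma .
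\end{align}

\section{Curvature bounds the drift from below}

Why should a learner drift in an environment that never changes? The intuition is as follows. Let the environment traverse a loop of radius $w^{-1/2}$ in $w$ steps. The learner must follow it, and on a curved bundle its basis returns turned by an angle proportional to the enclosed area, $1/w$. But $w$ samples cannot reliably distinguish this loop from a fixed environment. Turns of this size must therefore also occur by chance, and about $w^2$ of them erase the code. In this section, we replace this picture by a proof.

\subsection{Every accurate learner defines a connection}

From now on, $\E$ is a compact smooth submanifold, without boundary, of the set of environments. The principal subspaces form a rank $m$ vector bundle $\V$ over $\E$. For a tangent vector $u$, let $\ell_u(x)=\partial_u\ln p_C(x)$ be the score of the input density. We give $\E$ the Fisher metric $\av{\ell_u\ell_v}$, and let $u,v$ run over an orthonormal basis of the tangent space. The Yang--Mills energy density of a metric connection on $\V$ with curvature $R$ is
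\begin{align*}
|R|^2=\sum_{u<v}\|R(u,v)\|_F^2 .
\end{align*}
Let $L_u(z)$ be the sum of $\ell_u$ over the window, and write $f^\perp=f-h(h|f)$.

\begin{lem}\label{lconn}
Let an invariant learner be $\eps_0$-accurate throughout $\E$. For a smooth local choice of $V$, the function $h$ depends smoothly on $C$ in the supremum norm, and $\Lambda$ is smooth. The bundle $\V$ has a smooth metric connection whose curvature, in the basis $V$, is
\begin{align}\label{curv}
R(u,v)=\big(b_u+\tfrac12c_u\,\big|\,b_v+\tfrac12c_v\big)-\big(b_v+\tfrac12c_v\,\big|\,b_u+\tfrac12c_u\big),
\end{align}
where $b_u=(\partial_uh)^\perp$ and $c_u=(L_uh)^\perp$.
\end{lem}
\begin{proof}
Let $\rho$ be the square root of the density of the window. It depends smoothly on $C$ in $L^2(dz)$. Multiplication by $\rho$ maps our function space isometrically onto the fixed space $L^2(dz;\mathbb R^m)$. Because $z_0$ and $z_w$ are independent and together determine $G_w$, this map turns $\T^w$ into the integral operator with kernel $\rho(z_0)G_w(z_0,z_w)\rho(z_w)$. The factor $G_w$ is bounded and does not depend on $C$. Hence this operator is smooth in $C$ in the Hilbert--Schmidt norm. It follows that its Riesz projection, the function $\psi=\rho h$ and the matrix $\Lambda^w$ are smooth. The formula
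\begin{align*}
h(z_0)=\int G_w(z_0,z_w)\psi(z_w)\rho(z_w)\,dz_w\;\Lambda^{-w}
\end{align*}
gives smoothness of $h$ in the supremum norm, and then $\Lambda=(h|\T h)$ is smooth.

Replacing $V$ by $VQ$ replaces $\psi$ by $\psi Q$. Thus $Ve\mapsto\psi e$, $e\in\mathbb R^m$, is a globally defined isometric embedding of each fiber of $\V$ in the fixed space. Differentiating there and projecting back defines a metric connection with connection form $\mathcal A=\int\psi^\top d\psi$. Its curvature $d\mathcal A+\mathcal A\wedge\mathcal A$ is the antisymmetrized product of the components of $\partial_u\psi$ and $\partial_v\psi$ orthogonal to the columns of $\psi$. Since $\partial_u\psi=\rho(\partial_uh+\frac12L_uh)$, this is \eqref{curv}.
\end{proof}

The smoothness comes entirely from the input distribution. The learner itself may be discontinuous.

\subsection{A sum rule for the lasting turn}

We measure how the present input interacts with the input $j$ steps earlier by
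\begin{align*}
\kappa_j(u,v)=\av{\Omega\,\ell_u(x_{1-j})\,\ell_v(x_1)},\qquad a_j=\Big(\sum_{u,v}\|\kappa_j(u,v)\|_F^2\Big)^{1/2},
\end{align*}
for $1\le j\le w$. The products $\ell_u(x_{1-j})\ell_v(x_1)$ are orthonormal, so Bessel's inequality gives
\begin{align}\label{bessel}
\sum_ja_j^2\le\|\Omega\|^2 .
\end{align}
Write $\sk X=(X-X^\top)/2$.

\begin{Th}\label{Tcurv}
Let an invariant learner with memory $w$ be $\eps$-accurate throughout $\E$, with $\eps\le\eps_0$. At every $C\in\E$, the curvature of its connection satisfies
\begin{align}\label{sumrule}
R(u,v)=\sum_{j=1}^wj\,\sk\big[\kappa_j(u,v)-\kappa_j(v,u)\big]+O\big(\sqrt\eps\,w^{3/2}\sigma\big).
\end{align}
Consequently,
\begin{align}\label{main}
|R|^2\le\big(1+O(\sqrt\eps)\big)\,\frac{4m}3\,(w+1)^3\,\Gamma(C).
\end{align}
\end{Th}

\begin{proof}
Each $\ell_u$ is a centered Gaussian quadratic form of unit variance, so $\|L_u\|=\sqrt w$ and $\|L_u\|_4=O(\sqrt w)$. By \eqref{sig}, a term of order $w^2\sigma^2$ fits within the error in \eqref{sumrule}.

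\begin{enumerate}[leftmargin=*]
\item \emph{The derivative of $h$.} Put $\zeta_v=\av{\omega\,\ell_v(x)\mid z}$, so that $\|\zeta_v\|\le\sigma$. Since $\av{\ell_v}=0$, differentiating $\T h=h\Lambda$ gives
\begin{align*}
\zeta_v+\T\partial_vh=(\partial_vh)\Lambda+h\,\partial_v\Lambda .
\end{align*}
Hence $f=(1-\Pi)\partial_vh$ satisfies $f\Lambda-\T f=(1-\Pi)\zeta_v$. Iterating,
\begin{align*}
f=\sum_{t=0}^{w-1}\T^t(1-\Pi)\zeta_v\Lambda^{-t-1}+\T^wf\Lambda^{-w}.
\end{align*}
By Lemma \ref{lslow}, the last term is $O(\eps\|f\|)$ and the powers of $\Lambda$ are $I+O(\eps)$. So $\|f\|=O(w\sigma)$. The operation $\perp$ annihilates the range of $\Pi$, and therefore
\begin{align}\label{b}
b_v=\Big(\sum_{t=0}^{w-1}\T^t\zeta_v\Big)^\perp+O(\eps w\sigma),\qquad\|b_v\|=O(w\sigma).
\end{align}

\item \emph{The score term.} We have $c_u=L_uh-hN_u$ with the symmetric matrix $N_u=\av{L_uh^\top h}$. The random matrix $e=G_wh(z_w)-h(z_0)\Lambda^w$ is bounded, and
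\begin{align*}
\|e\|^2=m-\|\Lambda^w\|_F^2=\sum_{t=0}^{w-1}\tr\big[(\Lambda^t)^\top(I-\Lambda^\top\Lambda)\Lambda^t\big]\le w\sigma^2 .
\end{align*}
Since $G_w$ is orthogonal, $h(z_w)^\top h(z_w)$ equals a function of $z_0$ plus a term of size $O(\|e\|_F)$. The function of $z_0$ is independent of the centered variable $L_u(z_w)$. By the Cauchy--Schwarz inequality, $N_u=O(w\sigma)$.

\item \emph{Reduction to the cross terms.} In $(c_u|c_v)=\av{L_uL_vh^\top h}-N_uN_v$, the first term is symmetric in $u,v$ and cancels in \eqref{curv}. With $X_{uv}=(c_u|b_v)$, steps 1 and 2 give
\begin{align*}
R(u,v)&=\sk(X_{uv}-X_{vu})+O(w^2\sigma^2),\\
X_{uv}&=\sum_{t=0}^{w-1}\av{L_u(z_0)\,h(z_0)^\top G_t\,\zeta_v(z_t)}+O(w^2\sigma^2+\eps w^{3/2}\sigma).
\end{align*}

\item \emph{Counting pairs.} The difference $G_t^\top h(z_0)-h(z_t)$ is bounded and has norm $O(\eps)$, so its $L^4$ norm is $O(\sqrt\eps)$. By H\"older's inequality, replacing $h(z_0)^\top G_t$ by $h(z_t)^\top$ changes each summand by $O(\sqrt{\eps w}\,\sigma)$. By stationarity, the new summand is
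\begin{align*}
\sum_{i=1-w}^0\av{\ell_u(x_i)\,\Omega(z_t,x_{t+1})\,\ell_v(x_{t+1})}=\sum_{j=t+1}^w\kappa_j(u,v),
\end{align*}
because inputs outside $z_t$ contribute zero. Summing over $t$ counts each $\kappa_j$ exactly $j$ times. This proves \eqref{sumrule}.
\end{enumerate}

By the triangle inequality, \eqref{sumrule} implies
\begin{align}\label{Ra}
|R|\le\sqrt2\sum_{j=1}^wj\,a_j+O\big(\sqrt\eps\,w^{3/2}\sigma\big).
\end{align}
Now \eqref{main} follows from the Cauchy--Schwarz inequality, $\sum_{j\le w}j^2\le(w+1)^3/3$, \eqref{bessel} and \eqref{sig}.
\end{proof}

\begin{rmk}
The theorem also covers randomized rules. One attaches to each input an independent seed whose law does not depend on $C$, and the proofs are unchanged.
\end{rmk}

\section{The optimal lifetime is either cubic or at least exponential}

A learner can influence its connection, but not the bundle. We call $\V$ \emph{flat} if it admits a metric connection with zero curvature. To decide when drift can be avoided, we need two lemmas. The first computes the lasting turn of a given learner without knowledge of $h$.

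\begin{lem}\label{ltest}
Fix $C$, an invariant learner and a measurable map $q(z)\in\Om$. Put
\begin{align*}
\Theta=q(z)^\top g(z,x)\,q(z')-I,\qquad\delta=\|\av{\Theta\mid z}\| .
\end{align*}
If $2\|\phi-qV^\top\|+w\|\Theta\|\le\eps\le\eps_0$, then the learner is $\eps$-accurate at $C$, and
\begin{align*}
\|\omega-q\Theta\|+\|\Omega-\Theta\|=O\big(\sqrt w\,\delta+\sqrt\eps\,\|\Theta\|_4\big).
\end{align*}
\end{lem}
\begin{proof}
Accuracy follows from the bounds $\|\phi^\top\phi-P\|\le2\|\phi-qV^\top\|$ and $\|G_tq(z_t)-q(z_0)\|\le t\|\Theta\|$. Lemma \ref{lslow} then gives $\|h-q\|=O(\eps)$, so $q=hA+e$ with $A=I+O(\eps)$ and $e=(1-\Pi)q$. Since $\T q-q=q\av{\Theta\mid z}$, we have $\|e-\T e\|=O(\delta)$. The identity $e=\sum_{t<w}\T^t(e-\T e)+\T^we$ yields $\|e\|=O(w\delta)$. Therefore
\begin{align*}
\|g\,e(z')-\T e(z)\|^2=\|e\|^2-\|\T e\|^2\le2\|e\|\,\|e-\T e\|=O(w\delta^2).
\end{align*}
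Subtracting $g\,e(z')-\T e(z)$ from $g\,q(z')-\T q(z)=q\Theta-q\av{\Theta\mid z}$ gives $\omega A=q\Theta+O(\sqrt w\,\delta)$. This proves the estimate for $\omega$. For $\Omega$, multiply by $h^\top$ and use $\|h^\top q-I\|_4=O(\sqrt\eps)$.
\end{proof}

The second lemma is a known compactness fact, compare \citet{uhlenbeck1982}. Appendix \ref{Aflat} gives a short proof.

\begin{lem}\label{lflat}
If $\V$ is not flat, there is $c>0$ such that $\max_\E|R|\ge c$ for every smooth metric connection on $\V$.
\end{lem}

\begin{Th}\label{Tdich}
Let $\Gamma^*(w)$ be the infimum of $\max_{C\in\E}\Gamma(C)$ over the invariant learners with memory $w$ that are $\eps_0$-accurate throughout $\E$. There are $c,c'>0$, depending only on $\E$ and $m$, such that for all large $w$
\begin{align*}
\Gamma^*(w)&\le e^{-cw}&&\text{if $\V$ is flat},\\
c\,w^{-3}\le\Gamma^*(w)&\le c'w^{-3}&&\text{if $\V$ is not flat}.
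\end{align*}
\end{Th}

\begin{proof}
The lower bound follows from \eqref{main} and Lemma \ref{lflat}. For the upper bounds we construct two learners. Ties are broken measurably, $\pol$ denotes the orthogonal polar factor, and all estimates are uniform over the compact set $\E$.

\emph{The flat case.} Fix a flat connection. Let $\theta(z)$ be the point of $\E$ nearest to the sample covariance $\bar C$ of the window, and let $\phi(z)$ be a basis of its principal subspace. The learner transports its filters by the connection along a shortest geodesic from $\theta(z)$ to $\theta(z')$, and takes $g=I$ if there is none. Extend $V$ to a parallel frame $V_\theta$ on a convex ball of fixed radius about $C$. Set $q=\phi V_{\theta(z)}$ if $\theta(z)$ is in this ball, and $q=I$ otherwise. Then $\|\phi-qV^\top\|=O(w^{-1/2})$. Furthermore, $\Theta=0$ unless $\theta(z)$ or $\theta(z')$ is outside the ball, which has exponentially small probability. Lemma \ref{ltest} and \eqref{sig} give $\Gamma\le e^{-cw}$.

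\emph{The general case.} Let $\phi(z)$ be a basis of the principal subspace of the tapered covariance
\begin{align*}
\hat C=\sum_{i=0}^{w-1}\frac{2(w-i)}{w(w+1)}\,x_{-i}x_{-i}^\top,\qquad\text{for which}\qquad\hat C'-\hat C=\frac2{w+1}\big(xx^\top-\bar C\big).
\end{align*}
Take $g=\pol(\phi(z)\phi(z')^\top)$ and $q=\pol(\phi V)$. Outside an event of exponentially small probability, $\Theta=\Psi(\hat C,\hat C')$ for a function $\Psi$ that is smooth near $(C,C)$. This function vanishes when $\hat C'=\hat C$, and also when $\hat C=C$. Hence
\begin{align*}
\Theta=\Psi_1(\hat C)[\hat C'-\hat C]+O(\|\hat C'-\hat C\|_F^2),
\end{align*}
with a linear map $\Psi_1(\hat C)$ of norm $O(\|\hat C-C\|_F)$. In every $L^p$ with $p<\infty$, the sizes of $\hat C-C$, of $\hat C'-\hat C$ and of $\langle\hat C'-\hat C\mid z\rangle$ are $O(w^{-1/2})$, $O(w^{-1})$ and $O(w^{-3/2})$, respectively. Thus $\|\Theta\|_4=O(w^{-3/2})$ and $\delta=O(w^{-2})$. Lemma \ref{ltest} applies with $\eps=O(w^{-1/2})$ and gives $\sigma=O(w^{-3/2})$. By \eqref{sig}, $\Gamma=O(w^{-3})$.
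\end{proof}

\begin{rmk}
If the top $m$ eigenvalues are simple throughout $\E$, then $\V$ is a sum of real line bundles and is flat. The obstruction thus comes from repeated signal eigenvalues, such as those produced by symmetries of the stimulus ensemble.
\end{rmk}

\section{The Hebbian/anti-Hebbian network is optimal for spiked inputs}

We now turn to the \emph{spiked family}
\begin{align}\label{spiked}
\E=\{\lambda P+\mu(I-P):\ P\text{ an orthogonal projector of rank }m\},
\end{align}
with fixed $\lambda>\mu>0$, $m\ge2$ and $k=n-m\ge2$. Here $\E$ is a Grassmannian, and an overline denotes the average over its uniform measure. Let $v_i$, $i\le m$, and $v_a$, $a>m$, be orthonormal eigenvectors of $C$. The tangent directions $e_{ia}$ given by $\delta P=v_iv_a^\top+v_av_i^\top$ are orthogonal, and each has squared Fisher length
\begin{align*}
J=\tfrac12\tr\big[(C^{-1}\delta C)^2\big]=\frac{(\lambda-\mu)^2}{\lambda\mu}.
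\end{align*}

\subsection{The least possible drift}

\begin{lem}\label{lYM}
For the spiked family, every smooth metric connection on $\V$ satisfies $\overline{|R|^2}\ge m(m-1)k/J^2$.
\end{lem}
\begin{proof}
Rescale the metric so that the $e_{ia}$ are orthonormal, which multiplies $|R|^2$ by $J^2$. Let $e^{ia}$ be the dual basis. Regard the entries $R_{ij}$ as 2-forms, so that $|R|^2=2\sum_{i<j}|R_{ij}|^2$. By the Chern--Weil theorem, the 4-form $p(R)=\sum_{i<j}R_{ij}\wedge R_{ij}$ changes only by an exact form when the connection changes \citep[Appendix C]{milnor1974}.

The connection given by orthogonal projection in $\mathbb R^n$ has curvature $R^0_{ij}=\sum_ae^{ia}\wedge e^{ja}$, so $|R^0|^2=m(m-1)k$. The form $\Phi=p(R^0)$ is $\mathrm O(n)$-invariant. The reflection $2P-I$ fixes the point $P$ and acts as $-1$ on its tangent space, so the invariant 3-form $d^*\Phi$ vanishes. Hence the average inner product $\overline{p(R)\cdot\Phi}$ is the same for all connections.

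For any 2-form $\alpha$,
\begin{align*}
\tfrac12(\alpha\wedge\alpha)\cdot\Phi=\sum_{i<j}\sum_{a\ne b}\big[\alpha_{ia,ja}\alpha_{ib,jb}-\alpha_{ia,ib}\alpha_{ja,jb}-\alpha_{ia,jb}\alpha_{ib,ja}\big].
\end{align*}
The three terms contribute at most
\begin{align*}
(k-1)\sum_{i<j}\sum_a\alpha_{ia,ja}^2,\qquad\sum_i\sum_{a<b}\alpha_{ia,ib}^2,\qquad\sum_{i<j}\sum_{a\ne b}\alpha_{ia,jb}^2 .
\end{align*}
The first and third bounds follow from the Cauchy--Schwarz inequality. The second holds because that term equals $\sum_{a<b}[\sum_i\alpha_{ia,ib}^2-(\sum_i\alpha_{ia,ib})^2]$. Each independent coefficient of $\alpha$ occurs exactly once in the three bounds. Since $k\ge2$, we obtain $(\alpha\wedge\alpha)\cdot\Phi\le2(k-1)|\alpha|^2$, with equality for $\alpha=R^0_{ij}$. Therefore
\begin{equation*}
(k-1)\overline{|R|^2}\ge\overline{p(R)\cdot\Phi}=p(R^0)\cdot\Phi=(k-1)|R^0|^2 .\qedhere
\end{equation*}
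\end{proof}

A network discounts old inputs gradually, so we also need a notion of memory finer than the window length.

\begin{defn}[Forgetting time]\label{dforget}
An $\eps$-accurate learner has forgetting time $\tau$ at $C$ if, for $0\le j\le w$,
\begin{align*}
\big\|\Omega-\av{\Omega\mid x_{1-j},\dots,x_1}\big\|^2\le\big(e^{-2j/\tau}+\eps\big)\|\Omega\|^2 .
\end{align*}
\end{defn}

In words, the share of the lasting turn that depends on inputs more than $j$ steps old has relative amplitude at most $e^{-j/\tau}$, up to the tolerance.

\begin{Th}\label{Tsharp}
Let an invariant learner with memory $w$ be $\eps$-accurate, $\eps\le\eps_0$, throughout the spiked family \eqref{spiked}. Then
\begin{align}\label{windowbound}
\overline\Gamma\ge\frac1{1+O(\sqrt\eps)}\cdot\frac{3(m-1)(n-m)}{4J^2(w+1)^3}.
\end{align}
Suppose that it also has forgetting time $\tau$ throughout the family. Then, along any sequence of such learners with $\tau\to\infty$, $\eps\to0$ and $\eps(w/\tau)^3\to0$,
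\begin{align}\label{sharp}
\overline\Gamma\ge(1-o(1))\,\frac{(m-1)(n-m)}{8J^2\tau^3}.
\end{align}
\end{Th}

\begin{proof}
Averaging \eqref{main} and applying Lemma \ref{lYM} gives \eqref{windowbound}.

For \eqref{sharp}, Bessel's inequality and Definition \ref{dforget} give
\begin{align*}
\sum_{i>j}a_i^2\le(e^{-2j/\tau}+\eps)\|\Omega\|^2 .
\end{align*}
Put $r=w/\tau$, $N=\sqrt{r/\eps}$ and $f(s)=s\min(e^{s/\tau},N)$. This function is increasing, with $f'(s)\le(1+s/\tau)e^{s/\tau}$ almost everywhere. Summation by parts yields
\begin{align*}
\sum_{j=1}^wf(j)a_j^2&\le\Big(e^{2/\tau}\int_0^\infty(1+s/\tau)e^{-s/\tau}ds+\eps wN\Big)\|\Omega\|^2\\
&=\big(2e^{2/\tau}+\sqrt{\eps r^3}\big)\tau\|\Omega\|^2 .
\end{align*}
On the other hand,
\begin{align*}
\sum_{j=1}^w\frac{j^2}{f(j)}\le\sum_{j\ge1}je^{-j/\tau}+\frac{w^2}N\le\big(1+\sqrt{\eps r^3}\big)\tau^2 .
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{sig}, $(\sum_jja_j)^2\le(2+o(1))\tau^3\sigma^2$. The error in \eqref{Ra} is $o(\tau^{3/2}\sigma)$. Hence $|R|^2\le(8m+o(1))\tau^3\Gamma$ uniformly on $\E$, and Lemma \ref{lYM} completes the proof.
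\end{proof}

\subsection{The drift of the network}

We compute the drift of \eqref{net} in an arbitrary environment. Let the columns of $V$ be the top $m$ eigenvectors, and let $\bar F=(FF^\top)^{-1/2}F$ denote the orthonormalized filters. For $i\le m<a$, put $\gamma_{ia}=1-\lambda_a/\lambda_i$ and
\begin{align}\label{Gi}
\Gamma_i=\frac{\eta^3}4\sum_{j\le m,\ j\ne i}\ \sum_{a>m}\frac{\lambda_a^2}{\lambda_i\lambda_j(\gamma_{ia}+\gamma_{ja})}.
\end{align}
We call a quantity \emph{negligible} if it is $O(\eta^p)$ for every $p$.

\begin{Th}\label{Tnet}
Fix $2\le m<n$ and an environment $C$. Start the network \eqref{net} at a stationary state $F_0=Q_0V^\top$, $B_0=F_0CF_0^\top$, with $Q_0\in\Om$, and let $\eta\to0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Uniformly for $0\le t\le\eta^{-4}$,
\begin{align*}
V^\top\av{F_0^\top\bar F_t}V=\diag\big(e^{-\Gamma_1t},\dots,e^{-\Gamma_mt}\big)+o(1).
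\end{align*}
\item There is an invariant learner with memory $w=2\lceil\eta^{-1}\ln^2\eta\rceil$, not depending on $C$, that reproduces the network. Precisely, if it is suitably oriented at time $w$, then outside an event of negligible probability its filters differ negligibly from $\bar F_t$ for all $w\le t\le\eta^{-4}$. It is $\eps$-accurate with $\eps=\eta^{1/7}$, and its drift rate is $(1+o(1))\,m^{-1}\sum_i\Gamma_i$.
\item On the spiked family \eqref{spiked}, this learner has forgetting time $\tau=\lambda/(\eta(\lambda-\mu))$ and satisfies the hypotheses of \eqref{sharp}. At every $C$ in the family,
\begin{align*}
\Gamma=(1+o(1))\,\frac{(m-1)(n-m)}{8J^2\tau^3}.
\end{align*}
\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{Anet}. \end{proof}

The time $\tau$ in (c) is also the time constant with which the network corrects a small error in its subspace. Thus the constant in \eqref{sharp} cannot be improved, and a network with local rules attains it.

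\section{Discussion}

For Gaussian subspace learning, we have shown that rotation invariance and forgetting together force drift whenever the bundle of principal subspaces is not flat. The cubic law found for particular rules is then the best that any accurate rule in this class can guarantee. On the spiked family, the similarity matching network is asymptotically optimal at its forgetting time. This gives a precise form to the suggestion of \citet{pehlevan2015} that their updates protect the basis.

The closest earlier calculation is equation (9) of \citet{pash2025}. For a pair of equal signal eigenvalues it agrees with the corresponding term of \eqref{Gi}, so the value of the network's rate on the spiked family was predicted there. For unequal eigenvalues, that formula has $(\gamma_{ia}^{-1}+\gamma_{ja}^{-1})/4$ where ours has the smaller factor $(\gamma_{ia}+\gamma_{ja})^{-1}$. The former describes the variance of a single rotation step, while the latter includes the correlations between steps.

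Several of our tools come from physics. The connection in Lemma \ref{lconn} is a geometric phase in the sense of \citet{berry1984} and \citet{wilczek1984}, and such phases were studied for Markov kinetics by \citet{sinitsyn2007}. The link between a response function and a characteristic class follows the pattern of \citet{thouless1982}. Theorem \ref{Tdich} resembles the localization dichotomy for Wannier functions \citep{monaco2018}. Lemma \ref{lYM} is an instance of the instanton argument of \citet{belavin1975}, in the higher-dimensional form of \citet{corrigan1983}. In neuroscience, \citet{burak2012} bounded the diffusion of activity along a continuous attractor by the Fisher information of noisy neurons. Our bound concerns learned filters and needs no internal noise.

The results have limits. The dimensions and spectra are fixed as the memory grows. The lower bounds concern the worst or the average environment, since a learner tailored to one known covariance need not drift there. They do not apply to rules that break the rotation symmetry or keep permanent memories other than the orientation. The comparison in \eqref{sharp} measures memory by Definition \ref{dforget}. Without that condition, \eqref{windowbound} shows optimality of the network only up to a factor $O(\ln^6\eta)$, and we do not claim that the constant in \eqref{windowbound} is attained. Finally, Theorem \ref{Tnet} describes a network that has already learned the subspace.

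\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lslow}}\label{Aslow}

Let $q=\pol(\phi V)$. In terms of the principal angles $\vartheta_i$ between the row space of $\phi$ and the principal subspace,
\begin{align*}
\|\phi-qV^\top\|_F^2=2\sum_i(1-\cos\vartheta_i)\le2\sum_i\sin^2\vartheta_i=\|\phi^\top\phi-P\|_F^2 .
\end{align*}
Accuracy thus gives $\|\phi V-q\|\le\eps$ and $\|G_tq(z_t)-q(z_0)\|\le3\eps$ for $t\le w$.

(a) The windows $z_0$ and $z_w$ are independent, so $\T^w$ is an integral operator with kernel $G_w(z_0,z_w)$ relative to the law of the window. In the Hilbert--Schmidt norm, this kernel is within $3\eps$ of $q(z_0)q(z_w)^\top$. The latter is the kernel of the rank $m$ orthogonal projection $\Pi_0f=q\,(q|f)$. On the circle of radius $1/2$ about $1$, the resolvent of $\Pi_0$ has norm at most $2$. For small $\eps$, the resolvent of $\T^w$ therefore exists there and differs from it by $O(\eps)$. Integrating around the circle gives $\|\Pi-\Pi_0\|_{\rm op}=O(\eps)$. Hence $\Pi$ has rank $m$, and
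\begin{align*}
\T^w(1-\Pi)=(\T^w-\Pi_0)(1-\Pi)+\Pi_0(\Pi_0-\Pi)=O(\eps).
\end{align*}
The projection is real, and it commutes with $\T$ because the resolvent does.

(b) We have $\|\Pi\phi V-q\|=O(\eps)$. So $h$ is well defined, $\|h-q\|=O(\eps)$, and the columns of $h$ are an orthonormal basis of the range of $\Pi$. This range is invariant under the contraction $\T$, so $\T h=h\Lambda$ with $\|\Lambda\|_{\rm op}\le1$. For $t\le w$, the estimate for $G_tq(z_t)$ gives the one for $G_th(z_t)$, and hence $\Lambda^t=(h|\T^th)=I+O(\eps)$. Finally, $h=\T^wh\Lambda^{-w}$, and we use this formula to define $h$ at every $z$. For a unit vector $e$,
\begin{align*}
|h(z_0)e|\le\av{|h(z_w)\Lambda^{-w}e|}\le|\Lambda^{-w}e|\le1+O(\eps).
\end{align*}

(c) Since $\T$ is a contraction and $\|\phi V-h\|=O(\eps)$, we have $K(t)=\Lambda^t+O(\eps)$ for all $t$. Splitting $\phi V$ with $\Pi$ gives, more precisely,
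\begin{align*}
K(t)=A_1\Lambda^tA_2+O\big((c\eps)^{\lfloor t/w\rfloor}\big),\qquad A_1,A_2=I+O(\eps),
\end{align*}
for a constant $c$. Also $\|\Lambda^{-t}\|_{\rm op}\le(1+c\eps)^{\lceil t/w\rceil}$. For small $\eps$, it follows that $\det K(t)/(\det\Lambda)^t\to\det(A_1A_2)\ne0$. This gives the formula for $\Gamma$. \qed

\subsection{Proof of Lemma \ref{lflat}}\label{Aflat}

Suppose that a sequence of metric connections has $\max|R|\to0$. Cover $\E$ by finitely many small geodesically convex balls $U_\alpha$. For each connection, trivialize $\V$ on $U_\alpha$ by radial parallel transport of an orthonormal frame. In normal coordinates $\theta$, the connection form is then $\mathcal A_\alpha(\theta)=\int_0^1s\,R_{s\theta}(\theta,\cdot)\,ds$, which tends to zero uniformly.

The transition functions $t_{\alpha\beta}\in\Om$ satisfy $dt_{\alpha\beta}=t_{\alpha\beta}\mathcal A_\beta-\mathcal A_\alpha t_{\alpha\beta}$ on the convex sets $U_\alpha\cap U_\beta$. Along a subsequence they therefore converge uniformly to constants. These constants satisfy the cocycle identity and define a flat bundle.

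Choose smooth functions $\chi_\alpha$ supported in $U_\alpha$ with $\sum\chi_\alpha^2=1$. The bundle with transition functions $t_{\alpha\beta}$ is isomorphic to the range of the orthogonal projector with blocks $\chi_\alpha\chi_\beta t_{\alpha\beta}$. These projectors converge uniformly. Two smooth fields of orthogonal projectors at distance less than one have isometrically isomorphic ranges, by taking the polar factor of their product. Thus $\V$ is flat. \qed

\subsection{Proof of Theorem \ref{Tnet}}\label{Anet}

We use the eigenbasis of $C$, so that $C=\diag(C_1,C_2)$ and $x=(x_\parallel,x_\perp)$. All constants depend only on $m$ and the spectrum, which makes the estimates uniform on the spiked family. The notation $\tO(\eta^p)$ means a bound by $\eta^p$ times a fixed power of $|\ln\eta|$, outside an event of negligible probability. Negligible random errors are understood with the same exception.

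Replace every input of norm larger than $|\ln\eta|$ by zero. The probability that this affects any of $\eta^{-4}$ inputs is negligible, and so is the change in each moment. We therefore treat inputs as bounded by $|\ln\eta|$ and absorb these changes in the error terms.

\begin{enumerate}[leftmargin=*]
\item \emph{Reduced coordinates.} Near the stationary states, write uniquely
\begin{align*}
F=Q\,[\,S,\ Z\,],\qquad B=Q\hat BQ^\top,
\end{align*}
with $Q\in\Om$ and $S$ symmetric positive definite. By invariance, the reduced state $s=(S-I,Z,\hat B-C_1)$ evolves autonomously:
\begin{align*}
s'=s+\eta H(s,x)+\eta^2H_2(s,x,\eta),\qquad Q'=Q\,r(s,x,\eta).
\end{align*}
Near $s=0$, the functions $H,H_2,r$ and their $s$-derivatives are bounded by a power of $|\ln\eta|$. The mean field $\bar H=\av H$ is the reduced form of the system $\dot F=B^{-1}(FC-FCF^\top F)$, $\dot B=FCF^\top-B$. It vanishes at $s=0$, and its linearization is
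\begin{gather*}
\dot S=-2(S-I),\qquad\dot Z_{ia}=-\gamma_{ia}Z_{ia},\\
\dot{\hat B}=-(\hat B-C_1)+(S-I)C_1+C_1(S-I).
\end{gather*}
This linear system is triangular with negative eigenvalues. Hence, for a suitable inner product and some $c>0$,
\begin{align}\label{contr}
(s-\tilde s)\cdot\big(\bar H(s)-\bar H(\tilde s)\big)\le-c\,|s-\tilde s|^2
\end{align}
on a fixed ball about $0$.

\item \emph{Confinement and forgetting.} Consider a run started with orthonormal filters and $s=\tO(\eta^{1/2})$, independently of its later inputs. Stop it if it leaves the concentric ball of half the radius. Define $u_0=0$ and
\begin{align*}
u'=(1-\eta)u+\eta\big(H(s,x)-\bar H(s)\big).
\end{align*}
Azuma's inequality and a union bound give $u_t=\tO(\eta^{1/2})$ for all $t\le\eta^{-4}$ up to the stopping time. The difference $v=s-u$ satisfies $v'=v+\eta\bar H(v)+\tO(\eta^{3/2})$. By \eqref{contr}, $|v'|\le(1-c\eta/2)|v|+\tO(\eta^{3/2})$. Thus $s_t=\tO(\eta^{1/2})$ throughout, and the run is stopped only with negligible probability.

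Next, $N=B(FF^\top-I)B$ starts at zero and, by \eqref{net}, obeys the exact recursion
\begin{align*}
N'=(1-\eta)^2N+\eta^2\big(|x|^2-|y|^2\big)yy^\top .
\end{align*}
So $S^2+ZZ^\top-I=\tO(\eta)$. Altogether,
\begin{align}\label{apriori}
Z=\tO(\eta^{1/2}),\qquad\hat B=C_1+\tO(\eta^{1/2}),\qquad S=I+\tO(\eta).
\end{align}
If two such runs receive the same inputs, \eqref{contr} shows that, until one is stopped, the conditional mean of $|s'-\tilde s'|^2$ is at most $(1-c\eta)|s-\tilde s|^2$. After $l=\lceil\eta^{-1}\ln^2\eta\rceil$ common inputs, their reduced states differ negligibly, by Markov's inequality.

\item \emph{The learner with finite memory.} Given a window of length $w=2l$, form the sample covariance $\hat C$ of its older half. Start the network with an orthonormal basis $F$ of the principal subspace of $\hat C$ and with $B=F\hat CF^\top$. Run it on the newer half, and call the result $F(z)$. One further step on $x$ gives $F^+(z,x)$. Define
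\begin{align*}
\phi(z)=\pol F(z),\qquad g(z,x)=\pol\big(F^+(z,x)F(z')^\top\big),
\end{align*}
with arbitrary measurable choices in degenerate cases. These maps do not depend on $C$.

Each such run starts with $s=\tO(\eta^{1/2})$, so step 2 applies to it. Let $s(z)$ and $q_0(z)$ be its final reduced state and orientation. The runs producing $F^+(z,x)$ and $F(z')$ share their last $l$ inputs. Hence, up to a negligible error,
\begin{align}\label{shadow}
q_0(z)^\top g(z,x)\,q_0(z')=r(s(z),x,\eta).
\end{align}
For the same reason, the reduced state of the actual network differs negligibly from $s(z_t)$ for $w\le t\le\eta^{-4}$. Match the two orientations at time $w$. After that they are multiplied by orthogonal matrices that differ negligibly, and the errors at most add. This proves the approximation claimed in (b).

\item \emph{One step of the dynamics.} Put $\xi=C_1^{-1}x_\parallel x_\perp^\top$. Its entries are centered and uncorrelated, with $\av{\xi_{ia}^2}=\lambda_a/\lambda_i$. By invariance we may take $Q=I$. Then $y=Sx_\parallel+Zx_\perp$, and the first block of $F$ changes by
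\begin{align*}
Y=\eta B'^{-1}y\,\big[(I-S^2)x_\parallel-SZx_\perp\big]^\top .
\end{align*}
From \eqref{apriori} and $B'=\hat B+\tO(\eta)$,
\begin{align*}
Y&=-\eta\,\xi Z^\top+\tO(\eta^2),\\
\av{Y\mid s}&=\eta\big[I-S^2-C_1^{-1}ZC_2Z^\top\big]+\tO(\eta^{5/2}).
\end{align*}
The rotation is $r=\pol(S+Y)=I+X+O(\|Y\|_F^2)$, where $XS+SX=Y-Y^\top$. Therefore $r=I+\sk Y+\tO(\eta^{5/2})$, and
\begin{align}
(r-I)_{ij}&=\frac\eta2\sum_a\big(Z_{ia}\xi_{ja}-Z_{ja}\xi_{ia}\big)+\tO(\eta^2),\label{r1}\\
\av{(r-I)_{ij}\mid s}&=\frac\eta2\sum_a(\gamma_{ia}-\gamma_{ja})Z_{ia}Z_{ja}+\tO(\eta^{5/2}).\label{r2}
\end{align}
Likewise, $Z'=r^\top[Z+\eta B'^{-1}y(x_\perp-Z^\top y)^\top]$ gives
\begin{align}\label{Z}
Z'-Z=\eta\xi+\tO(\eta^{3/2}),\qquad\av{Z'_{ia}\mid s}=(1-\eta\gamma_{ia})Z_{ia}+\tO(\eta^2).
\end{align}
So $Z'_{ia}-(1-\eta\gamma_{ia})Z_{ia}-\eta\xi_{ia}$ is a martingale difference of size $\tO(\eta^{3/2})$ plus a term $\tO(\eta^2)$. Summing over the run with Azuma's inequality, we find at time $0$
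\begin{align}\label{MA}
Z_{ia}=Z^0_{ia}+\tO(\eta),\qquad Z^0_{ia}=\eta\sum_{t=1}^l(1-\eta\gamma_{ia})^{t-1}\xi_{ia}(x_{1-t}).
\end{align}

\item \emph{The lasting turn.} To cancel the mean \eqref{r2}, take $q=q_0e^\chi$, with the skew-symmetric matrix
\begin{align*}
\chi_{ij}=\frac12\sum_a\frac{\gamma_{ia}-\gamma_{ja}}{\gamma_{ia}+\gamma_{ja}}\,Z_{ia}Z_{ja}.
\end{align*}
On the negligible set of windows where \eqref{apriori} fails, take $q=I$. By \eqref{shadow}, the matrix of Lemma \ref{ltest} is $\Theta=(r-I)+(\chi'-\chi)+\tO(\eta^{5/2})$. For $i\ne j$, \eqref{Z} and $\av{\xi_{ia}\xi_{ja}}=0$ give
\begin{align*}
\av{Z'_{ia}Z'_{ja}-Z_{ia}Z_{ja}\mid s}=-\eta(\gamma_{ia}+\gamma_{ja})Z_{ia}Z_{ja}+\tO(\eta^{5/2}).
\end{align*}
Thus the mean of $\chi'-\chi$ cancels \eqref{r2}, and $\delta=\tO(\eta^{5/2})$. From \eqref{r1}, \eqref{Z} and \eqref{MA}, we get $\Theta=\Theta^0+\tO(\eta^2)$, where
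\begin{align*}
\Theta^0_{ij}=\eta\sum_a\frac{\gamma_{ia}Z^0_{ia}\,\xi_{ja}(x_1)-\gamma_{ja}Z^0_{ja}\,\xi_{ia}(x_1)}{\gamma_{ia}+\gamma_{ja}}.
\end{align*}
Since $\Theta$ is bounded and $\Theta^0$ has bounded moments, these estimates also hold in $L^4$. We have $2\|\phi-qV^\top\|+w\|\Theta\|=\tO(\eta^{1/2})$. Lemma \ref{ltest} with $\eps=\eta^{1/3}$ now proves accuracy and gives
\begin{align}\label{OmTh}
\|\omega-q\Theta^0\|+\|\Omega-\Theta^0\|=\tO(\eta^{3/2+1/6}).
\end{align}
The products $Z^0_{ia}\xi_{ja}(x_1)$ are mutually orthogonal, and $\av{(Z^0_{ia})^2}=(1+o(1))\,\eta\lambda_a/(2\lambda_i\gamma_{ia})$. It follows that
\begin{align}\label{LL}
I-\Lambda^\top\Lambda=(\omega|\omega)=2\diag(\Gamma_1,\dots,\Gamma_m)+o(\eta^3).
\end{align}
Taking the trace and using \eqref{sig} completes (b).

\item \emph{Proof of (c).} On the spiked family, all $\gamma_{ia}$ equal $\gamma=1-\mu/\lambda$. Conditioning $\Theta^0$ on $x_{1-j},\dots,x_1$ deletes the terms with $t>j$ in \eqref{MA}. These carry at most a fraction $(1-\eta\gamma)^{2j}\le e^{-2j/\tau}$ of its variance, where $\tau=1/(\eta\gamma)$. Since $\|\Theta^0\|$ is of order $\eta^{3/2}$, \eqref{OmTh} verifies Definition \ref{dforget} with $\eps=\eta^{1/7}$. Also $\eps(w/\tau)^3=O(\eta^{1/7}\ln^6\eta)\to0$. Finally, $J=\gamma^2\lambda/\mu$, so
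\begin{align*}
\Gamma_i=\frac{\eta^3(m-1)k\,\mu^2}{8\lambda^2\gamma}=\frac{(m-1)k}{8J^2\tau^3}.
\end{align*}

\item \emph{Proof of (a).} Let $K^{\rm net}(t)$ be the matrix in (a). By \eqref{apriori} and \eqref{r1}, $\bar F_t-F_0=\tO(\eta^{1/2})$ for $t\le w$. Together with step 3 and Lemma \ref{lslow}, this gives $K^{\rm net}(t)=\Lambda^t+o(1)$ uniformly for $t\le\eta^{-4}$.

Flipping the sign of an input coordinate $i\le m$ preserves the input law, and changes the initial state only by an element of $\Om$. Hence $K^{\rm net}(t)$ commutes with all diagonal sign matrices and is diagonal. So $f_t=\Lambda^te_i$, where $e_i$ is the $i$th coordinate vector, is within $o(1)$ of a multiple of $e_i$. By \eqref{LL},
\begin{align*}
|f_{t+1}|^2=(1-2\Gamma_i)|f_t|^2+o(\eta^3).
\end{align*}
Since $\Gamma_i$ is a positive constant times $\eta^3$, we obtain $|f_t|=e^{-\Gamma_it}+o(1)$ uniformly. The $i$th entry of $f_t$ starts at $1$ and changes by $o(1)$ per step. It therefore stays positive as long as $|f_t|$ is bounded away from zero, which proves (a). \qed
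\end{enumerate}

\end{document}
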